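# A Short Proof that the Chase Decides Implication of Probabilistic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong's theorem states that the *chase* of relational database theory decides whether a set of generalized acyclic join dependencies implies another such dependency. This paper gives a short proof from the definitions. Each dependency is expressed by identities between the probabilities of four tuples, and the main step is to regroup a product of four numbers. The proof uses no inference rules, no entropy and no results on multivalued dependencies. It allows zero probabilities and applies to any domains with at least two values.

## 1 INTRODUCTION

A probabilistic model is usually specified by the ways in which its joint distribution factorizes. A *generalized acyclic join dependency* (GAJD) asserts one such factorization, into marginals arranged along a hypertree. Several GAJDs together may force another, and the implication problem is to recognize when they do.

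Wong [12, Theorem 2] stated that this problem is decided by the *chase* of Maier, Mendelzon and Sagiv [8]: an implication holds exactly when the chase produces the row of distinguished variables. The argument in [12] is a sketch. It assumes that the rules can be applied in an order that follows the hypertree, and it asserts the converse without details.

A complete proof can be assembled from four known results. A GAJD is equivalent to a set of saturated conditional independencies [6]. An acyclic join dependency is equivalent to a set of multivalued dependencies [1]. These independencies and multivalued dependencies have the same implications. Finally, the chase decides relational implication [8]. The main difficulty lies in the third result, which was first obtained from complete axiomatizations [3, 9, 13] (see [4] for a treatment over semirings). The shortest proofs we know use information theory. Kenig and Suciu [5] reduce to independencies between single attributes and then argue by induction with the chain rule for mutual information. Alternatively, one can use the Möbius transform of the entropy function, as in Yeung, Lee and Ye [14] and Niepert, Van Gucht and Gyssens [10].

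We work with the probabilities themselves. The difficult step then becomes a single line, Equation 4 below. Applied to an arbitrary distribution, this line proves the implication. Applied to the uniform distribution on the chased tableau, it shows that the chase succeeds. No separate relational theory is therefore needed, and none of the four results is assumed.

Several ingredients are known, and we include their short proofs. Lemma 1 is the Markov characterization of decomposable distributions [6], written in cross-product form [2]. Lemma 2 is due to Lee [7]. Two-tuple counterexamples go back to Sagiv, Delobel, Parker and Fagin [11], and the valuation argument in Section 4.2 is that of [8]. The criterion by disconnected sets appears, for conditional independencies, in [14] and in lattice form in [10]. Induction on the attributes outside the conditioning set is used in [5, 10], which are the closest earlier arguments. Our contribution is the direct calculation in Section 4.1 and its use on both sides of the theorem.

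Section 2 defines GAJDs and rewrites them as four-tuple identities. Section 3 describes the chase, Section 4 proves the theorem, and Section 5 concludes.

## 2 PROBABILISTIC DEPENDENCIES

### 2.1 RELATIONS AND DISTRIBUTIONS

Fix a finite set $R$ of attributes, each with a domain of values. A *tuple* $t$ assigns to every attribute a value in its domain, and $t[X]$ is its restriction to $X\subseteq R$. A *relation* is a finite set of tuples.

A *distribution* is a nonnegative function $\phi$ on tuples with finite support and total sum 1. In [12] it is stored as a relation with an extra column of probabilities. We write $\phi(t[X])$ for the marginal probability, that is, the sum of $\phi$ over all tuples that agree with $t$ on $X$.

### 2.2 GENERALIZED ACYCLIC JOIN DEPENDENCIES

Let $\mathbf R=\{R_1,\dots,R_N\}$ be a family of sets, called *edges*, whose union is $R$. Put

$$U_i=R_1\cup\dots\cup R_i,\qquad S_i=R_i\cap U_{i-1}\quad(i\ge 2).$$

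The family is a *hypertree* if its edges can be numbered so that each $S_i$ lies in an edge $R_{j(i)}$ with $j(i)<i$. We always use such a numbering. A distribution $\phi$ satisfies the GAJD $\otimes\mathbf R$ if, for every tuple $s$,

$$\phi(s)=\prod_{i=1}^{N}\phi(s[R_i])\cdot\prod_{i=2}^{N}\phi(s[S_i])^{-1},\tag{1}$$

where $0^{-1}$ is read as $0$. This is the sequential monotone join expression of [12], evaluated at $s$.

Let $\mathbf C$ be a set of GAJDs, all over the same set $R$, as in [12]. We write $\mathbf C\models\otimes\mathbf R$ if every distribution that satisfies all members of $\mathbf C$ also satisfies $\otimes\mathbf R$.

### 2.3 REPRESENTATION OF A GAJD BY EXCHANGE IDENTITIES

A *split* of a hypertree is a pair $(X,Y)$ of disjoint subsets of $R$ such that no edge meets both. The two sets may be empty and need not cover $R$. Replacing them by subsets gives another split.

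Given tuples $s$ and $t$, let $s^W$ be the tuple that agrees with $t$ on $W$ and with $s$ elsewhere. For disjoint $X$ and $Y$, we say that $\phi$ *exchanges* $(X,Y)$ if

$$\phi(s)\,\phi(s^{X\cup Y})=\phi(s^X)\,\phi(s^Y)\qquad\text{for all tuples } s,t.\tag{2}$$

The two notions are linked by the following observation.

> $(*)$ If $(X,Y)$ is a split, then on each edge the pairs $(s,\,s^{X\cup Y})$ and $(s^X,\,s^Y)$ have the same restrictions, up to order.

Indeed, on an edge that misses $X$, the tuple $s^X$ agrees with $s$, and $s^Y$ agrees with $s^{X\cup Y}$. The case of an edge that misses $Y$ is symmetric.

Suppose that $\phi$ satisfies $\otimes\mathbf R$, and let $(X,Y)$ be a split of $\mathbf R$. Each factor in Equation 1 depends only on the restriction of $s$ to one edge. By $(*)$, each factor obeys Equation 2, and hence so does their product $\phi$.

Conversely, suppose that $\phi$ exchanges every split of $\mathbf R$. Fix $i\ge2$ and start with $X=U_{i-1}-S_i$ and $Y=R_i-S_i$. None of $R_1,\dots,R_i$ meets both sets. For $k=i+1,\dots,N$ in turn, the set $S_k\subseteq R_{j(k)}$ misses $X$ or misses $Y$. Add the new attributes $R_k-U_{k-1}$ to $Y$ if $S_k$ misses $X$, and to $X$ otherwise. After this step none of $R_1,\dots,R_k$ meets both sets. We end with a split $(X,Y)$ of $\mathbf R$ such that $X\cup Y=R-S_i$.

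Summing Equation 2 over all values of $t[X\cup Y]$ gives

$$\phi(s)\,\phi(s[S_i])=\phi(s[S_i\cup Y])\,\phi(s[S_i\cup X]).$$

Each attribute outside $U_i$ occurs in exactly one factor on each side. Summing over these attributes gives

$$\phi(s[U_i])\,\phi(s[S_i])=\phi(s[R_i])\,\phi(s[U_{i-1}]).\tag{3}$$

If every $\phi(s[S_i])$ is positive, then Equation 3 for $i=2,\dots,N$ yields Equation 1. Otherwise both sides of Equation 1 are zero. We have proved:

**Lemma 1.** *A distribution satisfies $\otimes\mathbf R$ if and only if it exchanges every split of $\mathbf R$.*

## 3 TABLEAUX AND THE CHASE

### 3.1 TABLEAUX

A *tableau* is a relation whose entries are variables, each variable belonging to one column. The tableau $T_{\mathbf R}$ has rows $\mathbf w_1,\dots,\mathbf w_N$. In column $A$, row $\mathbf w_i$ holds the *distinguished* variable $a_A$ if $A\in R_i$, and otherwise a variable that occurs nowhere else. Let $\mathbf w_d$ be the row of all distinguished variables, so that $\mathbf w_i[R_i]=\mathbf w_d[R_i]$ for every $i$.

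The tableaux of [12] have one more column, which labels each row with a formal probability. That column affects neither the rows generated nor the final test, so we omit it.

*Example 1.* For $\mathbf R=\{A_1A_3,\,A_2A_4\}$, the tableau $T_{\mathbf R}$ has the rows $\mathbf w_1=\langle a_1,b_2,a_3,b_4\rangle$ and $\mathbf w_2=\langle b_1,a_2,b_3,a_4\rangle$. $\square$

### 3.2 THE CHASE

From a relation $r$, the *J-rule* for a GAJD $\otimes\mathbf Q$ produces any tuple that agrees on each edge of $\mathbf Q$ with some tuple of $r$. We call $r$ *closed* under $\otimes\mathbf Q$ if it already contains all such tuples.

The *chase* starts from $T_{\mathbf R}$ and adds rows produced by the J-rules of $\mathbf C$ until no new row appears. It terminates because it creates no variables. The result $T^*_{\mathbf R}=chase_{\mathbf C}(T_{\mathbf R})$ is closed under every member of $\mathbf C$. No step can leave a closed relation containing $T_{\mathbf R}$, so the result is the smallest such relation and does not depend on the order of the steps.

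To relate closure to probability, let $r$ be a nonempty relation and let $\phi$ be the uniform distribution on $r$.

Suppose that $r$ is closed under $\otimes\mathbf Q$, and let $(X,Y)$ be a split of $\mathbf Q$. By $(*)$, if $r$ contains both tuples on one side of Equation 2, then it contains both tuples on the other side. The two sides are thus both $|r|^{-2}$ or both $0$. By Lemma 1, $\phi$ satisfies $\otimes\mathbf Q$.

Conversely, suppose that $\phi$ satisfies $\otimes\mathbf Q$ and that the J-rule produces $s$ from $r$. Every marginal in Equation 1 for $\mathbf Q$ is then positive at $s$. Hence $\phi(s)>0$, that is, $s\in r$. This gives:

**Lemma 2.** *A nonempty relation is closed under $\otimes\mathbf Q$ if and only if its uniform distribution satisfies $\otimes\mathbf Q$.*

## 4 TESTING IMPLICATION BY THE CHASE

Say that a GAJD *disconnects* a set $D\subseteq R$ if its hypertree has a split $(X,Y)$ with $X$ and $Y$ nonempty and $X\cup Y=D$. Consider the condition:

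> **(D)** Every set disconnected by $\otimes\mathbf R$ is disconnected by some member of $\mathbf C$.

We show that the implication and the chase test both succeed when (D) holds, and that both fail when it does not.

### 4.1 WHEN THE CONDITION HOLDS

Assume (D), and let $\phi$ be a distribution, over any domains, that satisfies $\mathbf C$. We prove by induction on $|X\cup Y|$ that $\phi$ exchanges every split $(X,Y)$ of $\mathbf R$.

Equation 2 is trivial if $X$ or $Y$ is empty. Otherwise (D) provides a GAJD $\otimes\mathbf Q\in\mathbf C$ and a split $(E,F)$ of $\mathbf Q$, with $E$ and $F$ nonempty and $E\cup F=X\cup Y$.

Fix $s$ and $t$. If all four probabilities in Equation 2 vanish, there is nothing to prove. Swapping the values of $s$ and $t$ on $X$, or on $Y$, only interchanges the two sides of that equation, and such swaps can bring any of the four tuples into the position of $s$. We may therefore assume that $\phi(s)>0$.

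Put $f(W)=\phi(s^W)/\phi(s)$. Then $f(W\cup Z)=f(W)f(Z)$ whenever $\phi$ exchanges $(W,Z)$. Consequently,

$$f(X\cup Y)=f(E)\,f(F)=f(E\cap X)\,f(E\cap Y)\,f(F\cap X)\,f(F\cap Y)=f(X)\,f(Y).\tag{4}$$

The first equality is Lemma 1 for the split $(E,F)$ of $\mathbf Q$. The second is the induction hypothesis for the splits $(E\cap X,E\cap Y)$ and $(F\cap X,F\cap Y)$ of $\mathbf R$, whose unions $E$ and $F$ are smaller than $X\cup Y$. The third is Lemma 1 for the splits $(E\cap X,F\cap X)$ and $(E\cap Y,F\cap Y)$ of $\mathbf Q$.

Multiplying by $\phi(s)^2$ gives Equation 2 and completes the induction. By Lemma 1, $\phi$ satisfies $\otimes\mathbf R$. Thus $\mathbf C\models\otimes\mathbf R$.

Now take for $\phi$ the uniform distribution on $T^*_{\mathbf R}$, with the variables of each column as its domain. It satisfies $\mathbf C$ by Lemma 2, so it satisfies $\otimes\mathbf R$ by what we have just shown. By Lemma 2 again, $T^*_{\mathbf R}$ is closed under $\otimes\mathbf R$. Since $\mathbf w_d$ agrees with $\mathbf w_i$ on each $R_i$, it follows that $\mathbf w_d\in T^*_{\mathbf R}$.

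### 4.2 WHEN THE CONDITION FAILS

Suppose that $(X,Y)$ is a split of $\mathbf R$ with $X$ and $Y$ nonempty, and that no member of $\mathbf C$ disconnects $D=X\cup Y$. Assume that every domain has at least two values, and call two of them $0$ and $1$. Write $\mathbf 1_W$ for the tuple equal to $1$ on $W$ and to $0$ elsewhere, and let

$$r=\{\mathbf 1_\emptyset,\ \mathbf 1_D\}.$$

Any tuple that a J-rule produces from $r$ has the form $\mathbf 1_E$ with $E\subseteq D$. On a given edge, $\mathbf 1_E$ agrees with $\mathbf 1_\emptyset$ exactly when the edge misses $E$, and with $\mathbf 1_D$ exactly when the edge misses $D-E$. So the rule produces $\mathbf 1_E$ exactly when $(E,D-E)$ is a split of its hypertree.

It follows that $r$ is closed under every member of $\mathbf C$, whereas the J-rule for $\otimes\mathbf R$ produces $\mathbf 1_X\notin r$. By Lemma 2, the uniform distribution on $r$ shows that $\mathbf C\not\models\otimes\mathbf R$.

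For each $i$, choose $t_i\in r$ that agrees with $\mathbf 1_X$ on $R_i$. Define a valuation $\delta$ that sends each distinguished variable to the corresponding entry of $\mathbf 1_X$, and each other variable of $\mathbf w_i$ to the corresponding entry of $t_i$. Then $\delta(\mathbf w_i)=t_i\in r$.

If a J-rule of $\mathbf C$ produces $\mathbf w$ from rows that $\delta$ maps into $r$, then the same rule produces $\delta(\mathbf w)$ from $r$, so $\delta(\mathbf w)\in r$. Hence $\delta$ maps all of $T^*_{\mathbf R}$ into $r$. But $\delta(\mathbf w_d)=\mathbf 1_X\notin r$, and therefore $\mathbf w_d\notin T^*_{\mathbf R}$.

The two cases together establish Wong's theorem, which is the equivalence of (a) and (b) below.

**Theorem 1** *Let $\mathbf C$ be a set of GAJDs and $\otimes\mathbf R$ a GAJD, all over $R$, and let every attribute have at least two values. The following are equivalent:*

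*(a) $\mathbf C\models\otimes\mathbf R$.*

*(b) The tableau $chase_{\mathbf C}(T_{\mathbf R})$ contains the row $\mathbf w_d$.*

*(c) Every set disconnected by $\otimes\mathbf R$ is disconnected by some member of $\mathbf C$.*

Since (b) does not mention the domains, the theorem also holds when implication is taken over all choices of domains at once. For fixed domains the requirement of two values cannot be dropped, because a constant attribute is independent of the others even when $\mathbf C$ is empty.

*Example 2.* Take $\mathbf R$ from Example 1, and let $\mathbf C$ consist of the GAJDs for

$$\mathbf Q_1=\{A_1A_2,\,A_3A_4\},\quad \mathbf Q_2=\{A_1A_3A_4,\,A_2A_3A_4\},\quad \mathbf Q_3=\{A_1A_2A_3,\,A_1A_2A_4\}.$$

A set disconnected by $\otimes\mathbf R$ either meets both edges of $\mathbf Q_1$, or equals $A_1A_2$, or equals $A_3A_4$. It is then disconnected by $\otimes\mathbf Q_1$, $\otimes\mathbf Q_2$ or $\otimes\mathbf Q_3$ respectively, so $\mathbf C\models\otimes\mathbf R$. Accordingly, the J-rules for $\mathbf Q_1,\mathbf Q_2,\mathbf Q_1,\mathbf Q_3$ produce in turn

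$$\langle b_1,a_2,a_3,b_4\rangle,\quad\langle a_1,a_2,a_3,b_4\rangle,\quad\langle a_1,a_2,b_3,a_4\rangle,\quad\langle a_1,a_2,a_3,a_4\rangle .$$

If $\otimes\mathbf Q_3$ is removed, no remaining member disconnects $A_3A_4$. The uniform distribution on $\langle0,0,0,0\rangle$ and $\langle0,0,1,1\rangle$ then refutes the implication. $\square$

## 5 CONCLUSION

We have proved from the definitions that the chase decides implication of GAJDs. If the given dependencies disconnect every set that the proposed dependency disconnects, Equation 4 yields both the implication and the distinguished row. If they do not, one relation with two tuples rules out both.

## References

[1] C. Beeri, R. Fagin, D. Maier and M. Yannakakis, "On the desirability of acyclic database schemes," *Journal of the ACM*, vol. 30, no. 3, pp. 479-513, 1983.

[2] D. Geiger, C. Meek and B. Sturmfels, "On the toric algebra of graphical models," *Annals of Statistics*, vol. 34, no. 3, pp. 1463-1492, 2006.

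[3] D. Geiger and J. Pearl, "Logical and algorithmic properties of conditional independence and graphical models," *Annals of Statistics*, vol. 21, no. 4, pp. 2001-2021, 1993.

[4] M. Hannula, "Conditional independence on semiring relations," arXiv:2310.01910, 2023.

[5] B. Kenig and D. Suciu, "Integrity constraints revisited: from exact to approximate implication," *Logical Methods in Computer Science*, vol. 18, no. 1, 2022. arXiv:1812.09987.

[6] S.L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[7] T.T. Lee, "An information-theoretic analysis of relational databases," Parts I and II, *IEEE Transactions on Software Engineering*, vol. 13, no. 10, pp. 1049-1072, 1987.

[8] D. Maier, A.O. Mendelzon and Y. Sagiv, "Testing implications of data dependencies," *ACM Transactions on Database Systems*, vol. 4, no. 4, pp. 455-469, 1979.

[9] F.M. Malvestuto, "A unique formal system for binary decompositions of database relations, probability distributions, and graphs," *Information Sciences*, vol. 59, pp. 21-52, 1992. Comment, with M. Studený, vol. 63, pp. 1-2, 1992.

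[10] M. Niepert, D. Van Gucht and M. Gyssens, "On the conditional independence implication problem: a lattice-theoretic approach," Proc. Twenty-Fourth Conference on Uncertainty in Artificial Intelligence, 2008. arXiv:0810.5717.

[11] Y. Sagiv, C. Delobel, D.S. Parker and R. Fagin, "An equivalence between relational database dependencies and a fragment of propositional logic," *Journal of the ACM*, vol. 28, no. 3, pp. 435-453, 1981.

[12] S.K.M. Wong, "Testing implication of probabilistic dependencies," Proc. Twelfth Conference on Uncertainty in Artificial Intelligence, pp. 545-553, 1996. arXiv:1302.3610.

[13] S.K.M. Wong, C.J. Butz and D. Wu, "On the implication problem for probabilistic conditional independency," *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, vol. 30, no. 6, pp. 785-805, 2000.

[14] R.W. Yeung, T.T. Lee and Z. Ye, "Information-theoretic characterizations of conditional mutual independence and Markov random fields," *IEEE Transactions on Information Theory*, vol. 48, no. 7, pp. 1996-2011, 2002.
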